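# THE COST OF GRADIENT NOISE IN DISCRETE LANGEVIN DYNAMICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mini-batch noise is cheap for Langevin samplers in continuous spaces. Gaussian gradient noise of variance $\sigma^2$ adds at most $\sigma^2T/2$ queries over simulation time $T$, in every dimension. Discrete Langevin dynamics can be simulated by paying about $\sigma^2$ queries for every jump, which is $d$ times more. We prove that this gap is unavoidable: the stochastic gradient complexity of sampling from distributions on $\{0,1\}^d$ with mixing time $T$ is $\tilde\Theta(\sigma^2dT)$. The lower bound holds for all adaptive algorithms, and a polynomial gap remains when local probability ratios are polynomially bounded. We also show when noise can be shared between jumps. If the local ratios are bounded by a constant and $\sigma$ is large, then $O(\sigma^2d^{4/5+\varepsilon})$ queries per relaxation time suffice for every energy. If the interactions also have bounded order, then $O(\sigma^2d^{\varepsilon})$ suffice.

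## 1 INTRODUCTION

Stochastic gradient Langevin dynamics (SGLD) (Welling & Teh, 2011) never needs an accurate gradient. Each mini-batch moves all coordinates a little, and its error is absorbed by the noise that the diffusion needs anyway. The discrete counterpart of the diffusion is the discrete Langevin dynamics (DLD) (Sun et al., 2023), a jump process driven by local probability ratios.

Stochastic Gradient Discrete Langevin Dynamics (SGDLD) (Anonymous, n.d.) brought mini-batches to the DLD. It averages them in a cache while the state stays fixed, and empties the cache at each jump. About $\sigma^2$ mini-batches are needed to estimate a log-ratio to constant accuracy, and a unit of time contains about $d$ jumps. This looks wasteful, since every mini-batch estimates $d$ ratios and only one coordinate moves. The basic question is whether a better algorithm could have the efficiency of SGLD.

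In this paper, we show that no such algorithm exists in general, and we give conditions under which the cost per jump can be reduced.

- In section 3, we define the query model and give the per-jump upper bound.
- In section 4, we prove that this bound is optimal up to logarithms, which is our main result. We also give a polynomial lower bound for moderate ratios.
- In section 5, we construct a cache that remains valid across jumps. It reduces the noise cost polynomially for all targets with bounded ratios.

## 2 PRELIMINARIES

**Stochastic Gradient Langevin Dynamics.** Suppose a query returns $\nabla f(x)+\sigma G$, where $G$ denotes a fresh standard Gaussian vector. The Euler step $x+h\nabla f(x)+\sqrt{2h}\,G$ can be executed exactly by averaging $\lceil\sigma^2h/2\rceil$ queries and injecting the missing variance (cf. Ahn et al., 2012). Hence $N_0$ steps covering time $T$ cost at most

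$$N_0+\sigma^2T/2 \tag{1}$$

queries. The noise cost is additive and independent of the dimension.

**Discrete Langevin Dynamics.** Let $\pi\propto e^{f}$ with $f:\{0,1\}^d\to\mathbb R$ and $d\ge2$. Write $x^i$ for $x$ with coordinate $i$ flipped. The discrete gradient $Df(x)$ has entries $D_if(x)=f(x^i)-f(x)$.

We use the DLD with the locally balanced weight $g(a)=a/(1+a)$ (Zanella, 2020). Each coordinate has a rate-one clock and flips with probability $g(e^{D_if(x)})$ when the clock rings. A unit of time is thus one sweep. The mixing time $t_{\rm mix}$ is the first time at which the law is within total variation (TV) distance $1/4$ of $\pi$ from every start.

Throughout, $|\cdot|$ denotes Hamming weight on binary words. The *star* of $x$ consists of $x$ and its $d$ neighbors.

## 3 SAMPLING WITH NOISY GRADIENTS

### 3.1 Query Model

A query at any chosen state $x$ returns

$$Df(x)+\sigma G,\qquad\sigma\ge1. \tag{2}$$

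This is the gradient of $\psi(x,\xi)=f(x)+\sigma\langle\xi,x\rangle$ for a fresh Gaussian $\xi$. So $\pi\propto\exp(\mathbb E_\xi\psi)$ is a stochastic distribution in the sense of SGDLD.

A *sampler* may query adaptively and compute without restriction. Its output must be within TV distance $1/3$ of $\pi$. Let $Q^*(d,\sigma,T)$ be the least query budget of a sampler that works for every $f$ with $t_{\rm mix}\le T$.

Without noise, $O(dT)$ queries suffice. The analogue of Equation 1 would therefore be $Q^*=O(dT+\sigma^2T)$.

### 3.2 Paying for Every Jump

**Lemma 3.1.** *Given $Z\sim N(b,v)$ with $v$ known, one can generate a random sign whose mean is within $2e^{-1/(4v)}$ of $\tanh b$.*

*Proof.* We use the complex-noise device of Stefanski (1989). Draw $Z'\sim N(0,v)$. Give the sign mean $\operatorname{Re}\tanh(Z+\mathrm iZ')$ if $|Z'|\le\pi/4$, and mean $0$ otherwise. This mean lies in $[-1,1]$, because $\operatorname{Re}\tanh(a+\mathrm ic)=\sinh2a/(\cosh2a+\cos2c)$. Conditional on any value of $|Z-b+\mathrm iZ'|$ below $\pi/4$, its expectation is $\tanh b$ by the mean value property. The remaining event has probability $e^{-\pi^2/(32v)}$. □

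With probability $0.99$ the DLD has $O(dT)$ clock rings before time $T$. At each ring, average $O(\sigma^2\log(dT))$ queries and apply Lemma 3.1 with $b=D_if(x)/2$. For $T\ge1$, this gives

$$Q^*(d,\sigma,T)=O(\sigma^2dT\log(dT)). \tag{3}$$

This algorithm reads only one coordinate of each gradient.

## 4 LOWER BOUNDS

### 4.1 The Per-Jump Cost Is Optimal

**Theorem 4.1.** *There are absolute constants $c,C>0$ with the following property. Let $T\ge C\log d$ and $\lambda=\log(\sigma dT)$, and assume $d\ge C\lambda^4$. Then*

$$c\,\sigma^2dT/\lambda^8\ \le\ Q^*(d,\sigma,T)\ \le\ C\,\sigma^2dT\,\lambda .$$

*The lower bound uses fully supported targets with $|f|$ bounded by a polynomial in $d,T,\sigma$.*

So noise multiplies the cost, even though its coordinates are independent and the chain may mix in $O(\log d)$ sweeps. In the worst case, a whole noisy gradient is worth about as much as one of its entries.

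The construction has three parts.

**A puzzle.** Half the coordinates of a large pool are secretly good, and the puzzle is to flip $O(\lambda)$ good ones. The DLD does this in time $O(\lambda/d)$. A sampler needs $\tilde\Omega(\sigma^2)$ queries, because weak information about many coordinates does not identify even a few of them reliably.

**A fast reset.** Undoing specific flips would take a whole sweep. We instead record the flips through the syndrome of a code. The syndrome is reset by changing parities of large groups of other coordinates. This lets the DLD solve $\tilde\Omega(d)$ successive puzzles per sweep.

**Masks.** A sampler could try to measure the energy of a state accurately by averaging over its $d$ incident edges. Large random energies away from the route of the DLD prevent this.

The proof is in Appendices A.1 and A.2.

### 4.2 Moderate Probability Ratios

The masks create very large local ratios. A polynomial separation from Equation 1 holds without them.

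**Theorem 4.2.** *There are absolute constants $c,C>0$ with the following property. Let $\lambda=\log(\sigma d)$ and assume $d\ge C\lambda^3$. Any sampler for the class*

$$t_{\rm mix}\le C\log d,\qquad\max_{x,i}|D_if(x)|\le C\log d$$

*needs at least $c\,\sigma^2d^{1/3}/\lambda^3$ queries.*

The proof is in Appendix A.3.

## 5 SHARING NOISE BETWEEN JUMPS

We now assume that the local ratios are bounded by a constant, and we measure time spectrally. Let $\gamma\le1$ be a known lower bound on the spectral gap of the DLD. Suppose we can draw from $\mu_0$ with $\chi^2(\mu_0\|\pi)\le e^\Delta$, where $\Delta\ge0$ is known. Put $T=(1+\Delta)/\gamma$. The DLD converges from $\mu_0$ in time $O(T)$, and simulating it jump by jump costs $\tilde O(\sigma^2dT)$.

**Theorem 5.1.** *Fix $\Lambda,A,\varepsilon>0$. Assume $|D_if|\le\Lambda$ and $T\le d^A$. There is a sampler using at most*

$$C(\sigma^2+d^C)\,d^{4/5+\varepsilon}\,T$$

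*queries, where $C=C(\Lambda,A,\varepsilon)$. If $f$ is a polynomial of degree at most $r$, then $d^{4/5+\varepsilon}$ can be replaced by $d^\varepsilon$, with $C$ also depending on $r$.*

For large $\sigma$, the second bound recovers the SGLD rate up to $d^\varepsilon$.

The sampler splits $f=f_{\rm lo}+f_{\rm hi}$. The rough part $f_{\rm hi}$ is measured cheaply by averaging over all $d$ entries of the gradient. On a random block of coordinates, the smooth part $f_{\rm lo}$ is close to a polynomial of bounded degree. We cancel that polynomial with the likelihood of a cache $Y$. The cache is a list of random sign vectors, each resembling a discrete Langevin proposal (Zhang et al., 2022). It determines a known field $\theta(Y)$.

**Algorithm 1** DLD with a persistent cache

```
At the start, and then at rate 1:
    draw a random block S and a cache Y given x   (Lemma B.1)
For each i in S, at rate 1:
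    resample x_i for the energy <theta(Y), x_S> + f_hi(x)
    keep Y, whether or not x changed
```

The proof is in Appendix B.

## 6 RELATED WORK

Accurate acceptance decisions from noisy energies go back to the penalty method (Ceperley & Dewing, 1999). Later versions include the mini-batch Barker test (Seita et al., 2018) and Bernoulli races (Dughmi et al., 2017). Equation 3 is a routine consequence of such ideas.

The closest lower bounds restrict the algorithm or do not grow with the dimension. Zhang et al. (2020) bound the batch size of stateless exact Metropolis–Hastings methods and leave stateful methods open. Johndrow et al. (2020) limit the gains of subsampling MCMC on large datasets. For log-concave targets, Chen et al. (2026) obtain an additive noise cost, with lower bounds that depend on the tails of the noise. Theorem 4.1 covers every algorithm in the model of Equation 2 and determines the joint dependence on noise, dimension and mixing time.

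With exact evaluations, Gissler et al. (2026) analyze discrete Langevin discretizations. Lee (2023) and Anari et al. (2026) give parallel samplers for spin systems, and OpenAI (2026) obtains subpolynomial query complexity for well-conditioned log-concave targets. These works do not treat noisy discrete gradients.

Our proofs borrow several ideas. Hidden paths come from lower bounds for local search (Aldous, 1983; Aaronson, 2006). Revealing one stage at a time is standard in stochastic optimization (Arjevani et al., 2023). Lemma A.2 is in the spirit of the partitions of unity of Lee & Naor (2005). Lemma B.1 is a higher-order analogue of the Gaussian integral trick (Hubbard, 1959; Martens & Sutskever, 2010).

## 7 DISCUSSION

The cost of collecting a new cache for every jump, as SGDLD does, is worst-case optimal up to logarithms. Any polynomial improvement must use more about the target than its mixing time, or more than fresh gradient queries. In particular, our lower bounds do not cover evaluating the same mini-batch at several states.

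The exponent for moderate ratios remains open. Theorems 4.2 and 5.1 do not bracket it exactly, since the first allows logarithmic differences and uses mixing time, while the second assumes constant differences and uses the spectral gap. Theorem 5.1 is a query bound with large constants, and we do not propose it as a practical method.

## REFERENCES

S. Aaronson. Lower bounds for local search by quantum arguments. *SIAM J. Comput.*, 2006.

S. Ahn, A. Korattikara, and M. Welling. Bayesian posterior sampling via stochastic gradient Fisher scoring. *ICML*, 2012.

D. Aldous. Minimization algorithms and random walk on the d-cube. *Ann. Probab.*, 1983.

N. Anari, A. Das, and A. Haqi. Parallel sampling from the Ising p-spin model. arXiv:2607.12348, 2026.

Anonymous. Stochastic gradient discrete Langevin dynamics. Manuscript under double-blind review, n.d.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.

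D. Ceperley and M. Dewing. The penalty method for random walks with uncertain energies. *J. Chem. Phys.*, 1999.

F. Chen, S. Chewi, C. Daskalakis, and A. Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342, 2026.

S. Dughmi, J. Hartline, R. Kleinberg, and R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. arXiv:1703.04143, 2017.

A. Gissler, S. Saremi, and F. Bach. Adjusted scores for discrete Langevin algorithms. arXiv:2602.15587, 2026.

J. Hubbard. Calculation of partition functions. *Phys. Rev. Lett.*, 1959.

J. Johndrow, N. Pillai, and A. Smith. No free lunch for approximate MCMC. arXiv:2010.12514, 2020.

H. Lee. Parallelising Glauber dynamics. arXiv:2307.07131, 2023.

J. R. Lee and A. Naor. Extending Lipschitz functions via random metric partitions. *Invent. Math.*, 2005.

J. Martens and I. Sutskever. Parallelizable sampling of Markov random fields. *AISTATS*, 2010.

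OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, 2026.

D. Seita, X. Pan, H. Chen, and J. Canny. An efficient minibatch acceptance test for Metropolis–Hastings. *IJCAI*, 2018.

L. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods*, 1989.

H. Sun, H. Dai, B. Dai, H. Zhou, and D. Schuurmans. Discrete Langevin samplers via Wasserstein gradient flow. *AISTATS*, 2023.

M. Welling and Y. W. Teh. Bayesian learning via stochastic gradient Langevin dynamics. *ICML*, 2011.

G. Zanella. Informed proposals for local MCMC in discrete spaces. *JASA*, 2020.

R. Zhang, A. F. Cooper, and C. De Sa. Asymptotically optimal exact minibatch Metropolis–Hastings. *NeurIPS*, 2020.

R. Zhang, X. Liu, and Q. Liu. A Langevin-like sampler for discrete distributions. *ICML*, 2022.

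## A DEFERRED PROOFS: LOWER BOUNDS

### A.1 Two Lemmas

For $v\in\{\pm1\}^q$, call $i$ *good* if $v_i=1$ and *bad* otherwise. The *score* of a set is its number of good elements minus three times its number of bad elements. Write $\mathbf e_i$ for the $i$th unit vector.

**Lemma A.1.** *Let $v$ be uniform on $\{\pm1\}^q$, and let $m\sim N(0,W^2I)$ be independent of $v$. An algorithm adaptively chooses a bounded number of linear maps $A_t,B_t$ and observes $A_tv+B_tm+\sigma G_t$. Suppose that for every possible sequence of choices and every $i$ there is a vector $\varphi$ with*

$$\sigma^{-2}\sum_t\|A_t\mathbf e_i+B_t\varphi\|_2^2+W^{-2}\|\varphi\|_2^2\le\iota, \tag{4}$$

*where $0<\iota\le1/16$. Then a set $E$ output by the algorithm has score at least $r>0$ with probability at most $5e^{-r/30}+3qe^{-1/(512\iota)}$.*

*Proof.* Fix the algorithm's own randomness and integrate out $m$. Given $v$ and the past, each observation is Gaussian. Its mean is affine in $v$, and its covariance does not depend on $v$. Under $v$, the log-likelihood ratio of $v$ against $v^i$ is therefore

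$$\sum_t\langle\delta_t,Z_t\rangle+\tfrac12\sum_t\|\delta_t\|_2^2,$$

with predictable $\delta_t$ and independent standard Gaussian $Z_t$.

The sum $\sum_t\|\delta_t\|_2^2$ is the squared Mahalanobis distance between the two means when the realized maps are held fixed. It equals four times the minimum over $\varphi$ of the left side of Equation 4, so it is at most $4\iota$. By the exponential martingale inequality, the log-ratio exceeds $1/4$ with probability at most $e^{-1/(512\iota)}$.

Let $p$ be the posterior of $v$. Call $v$ *regular* if $p(v)\le e^{1/4}p(v^i)$ for all $i$. The expected posterior mass of irregular vectors is at most $qe^{-1/(512\iota)}$.

Put $n=|E|$. Let $p_j$ be the posterior probability that $E$ has $j$ bad elements, and let $\eta_j$ be the irregular part of $p_j$. Counting the flips of one good element of $E$ gives

$$(n-j)(p_j-\eta_j)\le e^{1/4}(j+1)p_{j+1}.$$

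Hence $p_j\le\frac23p_{j+1}+\eta_j$ for $j<\lfloor n/3\rfloor$. A score of at least $r$ forces $n\ge r$ and $j\le n/4$. Iterating the inequality,

$$\sum_{j\le n/4}p_j\le3(2/3)^{n/12-1}+3\sum_j\eta_j .$$

The first term is at most $5e^{-r/30}$. Taking expectations finishes the proof. □

The vector $\varphi$ may depend on the entire sequence of queries. The next lemma uses this freedom.

**Lemma A.2.** *Let $\mathcal Y$ be a nonempty set of at most $N$ states, and let $\bar{\mathcal Y}$ be the union of their stars. Suppose $\Omega_0,\Omega_1$ are at Hamming distance at least $2\log_2(6N)$. There is $\chi:\bar{\mathcal Y}\to[0,1]$, equal to $j$ on $\Omega_j\cap\bar{\mathcal Y}$, such that*

$$\sum_i|D_i\chi(y)|\le9\log_2N\qquad\text{for all }y\in\mathcal Y.$$

*Proof.* Let $\rho=\log_2(6N)$, and define a probability $\mu_x(y)\propto2^{-|x-y|}$ on $\mathcal Y$. For $x\in\bar{\mathcal Y}$ the normalizer is at least $1/2$. So the points at distance at least $\rho$ from $x$ have mass at most $1/3$.

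Let $p(x)=\mu_x\{y:\operatorname{dist}(y,\Omega_1)\le\rho\}$. Within $\bar{\mathcal Y}$, we have $p\le1/3$ on $\Omega_0$ and $p\ge2/3$ on $\Omega_1$. Let $\chi$ be $3p-1$ clipped to $[0,1]$.

Passing from $\mu_x$ to $\mu_{x^i}$ multiplies the relative weight of $\{y:y_i\ne x_i\}$ by four. The TV change is at most $3\mu_x\{y_i\ne x_i\}$. For $x\in\mathcal Y$ the normalizer is at least one, so Jensen's inequality gives

$$\sum_i|D_i\chi(x)|\le9\,\mathbb E_{\mu_x}|x-y|\le9\log_2\mathbb E_{\mu_x}2^{|x-y|}\le9\log_2N.\qquad\square$$

We also use the *rounded dynamics at level $L$*. It always makes a proposed flip with $D_if\ge L$, never makes one with $D_if\le-L$, and otherwise follows the DLD. The two processes can be coupled until time $T$, except with probability $dTe^{-L}$.

### A.2 Proof of Theorem 4.1

The upper bound is Equation 3. For the lower bound, let $c_0$ be a small absolute constant and set

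$$r=L=\lceil200\lambda\rceil,\qquad\ell=\lceil40r\log d\rceil,\qquad q=\lfloor d/4\rfloor,\qquad n_0=\Big\lfloor\frac d{2(\ell+2r)}\Big\rfloor,$$

$$K=\lfloor c_0dT/\lambda^4\rfloor,\qquad N=1+\lfloor c_0\sigma^2/\lambda^4\rfloor,\qquad W=\sigma d,\qquad M=2Wd+3L\ell .$$

We show that $KN$ queries do not suffice.

**Coordinates.** A *fast bit* is the parity of its own group of $n_0$ coordinates. Its flips are proposed at rate $n_0$. A state consists of:

- a pool $p\in\mathbb F_2^q$ of ordinary coordinates;
- a checksum $b\in\mathbb F_2^\ell$ of fast bits;
- a word $w$ made of two registers, each of $r$ fast bits;
- an answer $a$ of $r$ ordinary coordinates;
- any remaining coordinates.

Choose $H\in\mathbb F_2^{\ell\times q}$ such that

$$|u|+|Hu|\ge4r\qquad\text{for all }u\ne0. \tag{5}$$

Such a matrix exists, since a uniform one fails with probability at most $d^{4r}e^{-\ell/8}<1$.

The *syndrome* of a state is $c=Hp+b$. Call it *decodable* if $c=He$ with $|e|\le r$, and identify $e$ with a subset of the pool. By Equation 5, $e$ is unique. Flipping a checksum bit, or adding a pool coordinate when $|e|=r$, makes the syndrome undecodable. Any other pool flip toggles that coordinate in $e$.

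**A hidden path.** Draw independent uniform keys $z_{-1},z_0,\dots,z_{2K}$ and a final key $z^*$, all in $\{0,1\}^r$. For $0\le s\le2K$, *station $s$* is the word with $z_s$ in register $s\bmod2$ and $z_{s-1}$ in the other register.

Join station $s$ to station $s+1$ by changing $z_{s-1}$ into $z_{s+1}$, one differing bit at a time from left to right. Call the intermediate register values *splices*. This gives a path $w_0,w_1,\dots$ of length at most $2Kr$.

Except with probability $O(K^2re^{-r/8})$, the keys are *separated*: distinct keys are at distance at least $r/4$, and each splice is at distance at least $r/4$ from every key other than its two endpoints. Separation has two consequences.

- The path has no repeated word, and only consecutive words are adjacent. Indeed, consecutive segments change different registers. Nonconsecutive segments are far apart in the register that one of them keeps fixed.
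- Station $2k-1$ is at distance at least $r/4$ from the whole path up to station $2k-2$, as seen in the register holding $z_{2k-1}$.

**The energy.** Draw independent uniform $v_1,\dots,v_K\in\{\pm1\}^q$. A *$k$-solution* is a syndrome $He$ for which $e$ consists of $r$ coordinates that are good for $v_k$. A state with $w=w_t$ is *on the track* if its syndrome is allowed by the following table.

| Location of $w_t$ | Allowed syndromes | Local term $u(x)$ |
|---|---|---|
| station $2k-2$ | all | $-L\lvert c\rvert$ |
| between stations $2k-2$ and $2k-1$ | $0$ | $0$ |
| station $2k-1$ | decodable, $c=He$ | $L\sum_{i\in e}v_{k,i}$ |
| between stations $2k-1$ and $2k$ | $k$-solutions | $0$ |
| station $2K$ | all | $-L\lvert a-z^*\rvert$ |

Here $1\le k\le K$. If separation fails and a word repeats, use its first position.

Draw independent masks $m(x)\sim N(0,W^2)$, one for each state of the cube, and set

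$$f(x)=\begin{cases}M(2Kr+3)&\text{if }a=z^*,\\ M(t+1)+u(x)&\text{if }a\ne z^*\text{ and }x\text{ is on the track at }w_t,\\ -M|w-w_0|+m(x)&\text{otherwise.}\end{cases}$$

With probability at least $0.99$, the keys are separated, every $v_k$ has at least $q/3$ good coordinates, and $\max|m|\le Wd$. Call such an instance *typical*. Its energy is polynomially bounded.

**Typical instances mix by time $T$.** Consider the rounded dynamics at level $L$, from any start, until $a=z^*$.

Off the track, $|w-w_0|$ never increases and decreases at rate at least $n_0$. Every state with $w=w_0$ is on the track, so the track is reached in expected time at most $2r/n_0$. After that, the process never leaves the track and its position never decreases. It advances as follows.

- Between stations, it takes the next step at rate $n_0$.
- At station $2k-2$, the weight $|c|$ never increases and decreases at rate at least $n_0$ until it is zero. The process leaves in expected time at most $(\ell+1)/n_0$.
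- At station $2k-1$, bad coordinates never enter $e$ and good ones never leave. If $e$ has no bad coordinate, good ones are added at rate at least $q/3-r\ge n_0$ until $|e|=r$. The process leaves in expected time at most $(r+1)/n_0$.
- Arrival at station $2k-1$ along the track has $e=\varnothing$. So bad coordinates can be present only at the first position visited. Each leaves at its first ring, which adds expected time $O(\log r)$ once.
- At station $2K$, the answer becomes $z^*$ in expected time $O(\log r)$.

The total expected time is $O(K\ell/n_0+\log r)=O(c_0T+\log d)$.

Afterwards the answer stays fixed, and each other coordinate becomes uniform at its next ring. Also, $\pi$ is within $2^de^{-M}$ of the uniform law on $\{a=z^*\}$. Markov's inequality and the coupling with the DLD give $t_{\rm mix}\le T$, for $c_0$ small and $C$ large.

**An idealized run.** Define $f_k$ by ending the track at station $2k-1$ and removing the special case $a=z^*$. All states off this shorter track receive the masked formula. Thus $f_k$ depends only on the masks, $v_1,\dots,v_k$, and the keys $z_s$ with $s\le2k-1$.

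Divide a run of $KN$ queries into $K$ epochs of length $N$. In the *idealized run*, answer the queries of epoch $k$ using $f_k$. Consider two events:

1. A query in some epoch $k$ has a register within distance $r/4$ of a key $z_s$ with $s\ge2k$, or has its answer within distance $r/4$ of $z^*$.
2. The star of a query in some epoch $k$ contains a state whose syndrome is a $k$-solution.

If the keys are separated and neither event occurs, then $f=f_k$ on every star queried in epoch $k$. The real and idealized runs then coincide.

The keys in event 1 are independent of the query concerned. That event therefore has probability $O(K^2Ne^{-r/8})$.

**The masks hide the puzzle.** To bound event 2, fix $k$. Condition on separated keys and on all $v_j$ with $j\ne k$. Stop the run if a query before epoch $k$ has its word within distance $r/4$ of station $2k-1$. This happens only on event 1.

Up to known offsets, the observations now have the form in Lemma A.1, with $v=v_k$ and with $A_t=0$ before epoch $k$. Fix a query of epoch $k$. Let $\mathcal Y$ be the set of preceding queries in that epoch, of which there are at most $N-1$. If there are none, Equation 4 holds with $\varphi=0$. Otherwise fix a pool coordinate $i$ and apply Lemma A.2 twice.

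First, let $\Omega_j$ consist of the states with decodable syndrome and $p_i\oplus e_i=j$. For one state from each set, the vector $u=p+e+p'+e'$ is nonzero and satisfies $Hu=b+b'$. By Equation 5, the two states are at distance at least $2r$. Lemma A.2 gives $\chi_1$ such that $|p_i-\chi_1|=e_i$ on all decodable states in $\bar{\mathcal Y}$.

Second, let $\Omega_1$ consist of the states whose word is station $2k-1$. Let $\Omega_0$ consist of the states whose word lies on the path up to station $2k-2$, together with all stars queried in earlier epochs. These sets are at distance at least $r/4-1\ge2\log_2(6N)$. Let $\chi_2$ be the resulting function.

Put $\varphi=L\chi_2|p_i-\chi_1|$ on $\bar{\mathcal Y}$ and $\varphi=0$ elsewhere. It vanishes on all stars from earlier epochs, so those queries contribute nothing to Equation 4.

Within $\bar{\mathcal Y}$, consider the track of $f_k$. There $\varphi$ equals $Le_i$ at station $2k-1$. It is zero on the preceding segment, where $e=\varnothing$, and zero before that, where $\chi_2=0$. So on the track $\varphi$ is exactly the coefficient of $v_{k,i}$ in $f_k$. Off the track it acts as a shift of the masks. Consequently $A_t\mathbf e_i+B_t\varphi=D\varphi(x_t)$ for each preceding query $x_t$ of epoch $k$.

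Since $\varphi/L\in[0,1]$, Lemma A.2 yields

$$\|D\varphi(x_t)\|_2^2\le L^2(1+18\log_2N),\qquad\|\varphi\|_2^2\le L^2(N-1)(d+1).$$

The left side of Equation 4 is thus $O((N-1)\lambda^3/\sigma^2)=O(c_0/\lambda)$. For small $c_0$ we may take $\iota=1/(20r)$.

A star determines at most $d+1$ decoded sets, and a solution has score $r$. By Lemma A.1, the probability that the keys are separated and event 2 occurs without event 1 is at most

$$KN(d+1)(5+3q)e^{-r/30}=O(e^{-3\lambda}).$$

**Conclusion.** The idealized output is independent of $z^*$. The real output therefore has $a=z^*$ with probability below $0.1$, averaged over the instance. A valid sampler would have $a=z^*$ with probability above $0.6$. Hence $Q^*>KN\ge c\sigma^2dT/\lambda^8$. □

### A.3 Proof of Theorem 4.2

Let $K=\lfloor d^{1/3}\rfloor$, $n=K^2$ and $L=10\log d$. Use $K$ blocks $x_k\in\{0,1\}^n$ with independent uniform $v_k\in\{\pm1\}^n$. The energy ignores the remaining coordinates. Let $s_k$ be the score of $x_k$ for $v_k$. Define

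$$a_0=1,\qquad a_k=\min\{1,(s_k-K)_+/K\}.$$

Let $\chi(u)$ be $1-\frac18\log(u/K)$ clipped to $[0,1]$, with $\chi(0)=1$. Set

$$f(x)=L\sum_{k=1}^K\Big[-|x_k|+2a_{k-1}\chi(|x_k|)\langle v_k,x_k\rangle+(2e^8+2)(s_k-K)_+\Big].$$

We have $u\chi(u)\le e^8K$ and $|\chi(u+1)-\chi(u)|\le1/(8\max\{u,K\})$. It follows that $|D_if|=O(L)$.

**Mixing.** Assume that each block has at least $n/3$ good coordinates, which has probability at least $0.99$. Switch on one coordinate of block $k$, and let $\delta$ be the change in $(s_k-K)_+$.

The change in $a_k$ alters $f/L$ by at most $2e^8|\delta|$. Together with the last term of block $k$, it contributes an amount with the sign of $\delta$ and magnitude at least $2|\delta|$. The change in $\chi(|x_k|)$ contributes at most $1/4$ in absolute value. Therefore:

- switching on a bad coordinate always lowers $f$ by at least $3L/4$;
- switching on a good coordinate raises $f$ by at least $3L/4$ if $s_k\ge K$, or if $a_{k-1}=1$ and $|x_k|<K$.

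In the rounded dynamics at level $3L/4$, all bad coordinates are permanently off after expected time $O(\log d)$. From then on $s_k=|x_k|$. Once $a_{k-1}=1$, good coordinates of block $k$ only switch on. So $a_k$ reaches one within expected time $2K/(n/3-2K)=O(1/K)$.

By induction over $k$, the blocks are absorbed at the indicator $x^*$ of the good coordinates in expected time $O(\log d)$. Applying this also to a stationary start gives $\pi(x^*)\ge0.9$ for the block marginal, and $t_{\rm mix}=O(\log d)$.

**Queries.** Let $N=1+\lfloor c_0\sigma^2/\lambda^3\rfloor$. Obtain $f_k$ by replacing $(s_j-K)_+$ and $a_j$ with zero for every $j\ge k$. Run $K-1$ epochs of $N$ queries, answering epoch $k$ using $f_k$. This agrees with the real run as long as every query of epoch $k$ has $s_j<K-3$ for all $j\ge k$.

Given the other hidden vectors, $f_k$ is affine in $v_k$, and earlier epochs do not involve $v_k$. The coefficient of $v_{k,i}$ is $h_i=2La_{k-1}\chi(|x_k|)x_{k,i}$. At every state,

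$$\|Dh_i\|_2^2\le4L^2\big[n(3/K)^2+n/(8K)^2+1\big]\le44L^2.$$

Lemma A.1 thus applies without masks, with $\iota=O(c_0/\lambda)$. It also applies to each $v_j$ with $j>k$, which has not been observed at all. The two runs differ with probability at most

$$K^2N\big(5e^{-(K-3)/30}+3ne^{-1/(512\iota)}\big)<0.05 .$$

The idealized output is independent of $v_K$, so it equals $x^*$ with probability at most $2^{-n}$. Hence $(K-1)N$ queries do not suffice. □

## B DEFERRED PROOFS: THEOREM 5.1

We now code states by $\{\pm1\}^d$ and extend $f$ multilinearly to $[-1,1]^d$. At a vertex, $\partial_if(x)=-x_iD_if(x)/2$. Constants may depend on the fixed parameters. We may assume that $d$ is large and $\varepsilon\le1/10$.

A *measurement of precision $t$* chooses a probability $\nu$ on $[-1,1]^d$ and returns $\int\nabla f\,d\nu+t^{-1/2}G$. To emulate it, draw $\lceil t\sigma^2\rceil$ points from $\nu$, round their coordinates independently and without bias, and query the resulting vertices. Average the answers and add the missing Gaussian variance.

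The sampling error has mean squared norm at most $d\Lambda^2/(t\sigma^2)$, so the TV error is at most $\Lambda\sqrt d/\sigma$. We may assume that $\sigma$ exceeds any fixed power of $d$, by adding noise ourselves. Therefore polynomially many measurements of total precision $P\ge1$ cost $O((\sigma^2+d^C)P)$ queries, with negligible error.

### B.1 A Cache That Cancels a Polynomial

**Lemma B.1.** *Fix $r,\Lambda,\varepsilon$ and $A_1\ge2$. Let $F$ be multilinear of degree at most $r$ in at most $d$ variables, with $|\partial_iF|\le\Lambda$ on the cube. There are a positive kernel $q(Y|x)$ and a map $\theta(Y)$ not depending on $F$ such that*

$$\log q(Y|x)=\langle\theta(Y),x\rangle-F(x)+C(Y)+O(d^{-A_1}),\qquad\|\theta(Y)\|_\infty\le\varepsilon\log d+O(1). \tag{6}$$

*Given $x$, one can draw $Y$ to TV error $O(d^{-A_1})$ with $O(d^\varepsilon)$ unit-precision measurements of $\nabla F$.*

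*Proof.* **Trees.** Write $F(x)=F(0)+c_1\sum_{j=1}^rT_j(x,\dots,x)$ with symmetric $j$-linear forms $T_j$. Take $w_1,\dots,w_{j-1}$ in the cube. By interpolation along rays and polarization, the vector $T_j(w_1,\dots,w_{j-1},\cdot)$ is a bounded linear combination of $O(1)$ gradients at points of the cube. Choose $c_1=c_1(r,\Lambda)\ge1$ so that these vectors have sup norm at most $1/8$. The known form $\frac18\sum_ia_ib_ic_i$ satisfies the same bound.

A *monomial* $\tau$ is a tree contraction of these forms, whose open slots are filled by $x$ or by known sign vectors. Let $\deg\tau$ count the occurrences of $x$, and let $|\tau|$ count all forms and vectors. Rooting the tree at an occurrence of $x$ gives $\tau=\langle x,a_\tau\rangle$ with $\|a_\tau\|_\infty\le1$.

For a formal series $U=\sum c_\tau\tau$, define

$$\|U\|^\beta=\sum_\tau\big(|c_\tau|R^{\deg\tau}2^{|\tau|}\big)^\beta,\qquad\beta=\min\{1/2,\ \varepsilon/(4A_1+12)\}.$$

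The constant $R\geq1$ is chosen below. Note that $\sum|c_\tau|\le\|U\|$ and $|U(x)|\le d\|U\|$.

**One message.** Suppose that $\|U\|\le\rho$ and that every monomial contains $x$. Root each monomial at one occurrence of $x$, so that $U=\langle x,a(x)\rangle$. Put $s=1+C_2\rho$ and $b=a/\tanh s$. Draw independent signs $u_i$ with means $\tanh(sx_i+b_i)$.

Write $\log\cosh(s+z)=\log\cosh s+z\tanh s+\sum_{j\ge2}\alpha_jz^j$. On $|z|\le s/2$ the second derivative is at most $4/s^2$ in modulus, so Cauchy's estimate gives $|\alpha_j|\le(2/s)^j$. For $C_2\ge3$ the series converges at $z=x_ib_i$. Its linear term cancels $U$, leaving

$$U(x)+\log\Pr(u|x)=s\langle u,x\rangle+U'(x)+\text{const},$$

$$U'=\langle u,b\rangle-\sum_{j\ge2}\alpha_j\sum_i(x_ib_i)^j. \tag{7}$$

In $\langle u,b\rangle$, each monomial loses one occurrence of $x$ and gains a factor $1/\tanh s\le4/3$.

In the $j$th sum, $j$ rooted trees are joined by $j-1$ copies of the known cubic form and closed with $x$ or the all-ones vector. Sizes add, degrees at most add, and the coefficient gains a factor of at most $(22/s)^j$. Hence

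$$\|U'\|^\beta\le(2\rho/R)^\beta+\sum_{j\ge2}(22\rho/s)^{j\beta}.$$

We have $\rho/s\le1/C_2$ and $(\rho/s)^2\le\rho/C_2$. For large $C_2=C_2(\beta,R)$, this gives $\|U'\|\le\kappa\rho$ with $\kappa=2^{1+1/\beta}/R$.

**Iteration.** Start from $U=F-F(0)$, with a known bound $\rho_0=O(1)$. Apply Equation 7 repeatedly at the same $x$, moving monomials without $x$ into $C(Y)$.

Choose $R$ so that $\log(1/\kappa)\ge(A_1+1)/\varepsilon$. After $J=\lceil\varepsilon\log d\rceil$ messages, the remainder is at most $d\rho_0\kappa^J=O(d^{-A_1})$. Set $Y=(u^1,\dots,u^J)$ and $\theta=\sum_ls_lu^l$. Since $\sum_ls_l=J+O(1)$, Equation 6 follows.

**Truncation.** To implement a message, discard the monomials with $|c_\tau|<\delta_0=d^{-2A_1-6}$. Their coefficients sum in absolute value to at most $\rho_0^\beta\delta_0^{1-\beta}=O(d^{-A_1-3})$. At most $(\rho_0/\delta_0)^\beta=O(d^{\varepsilon/2})$ monomials remain, each of size $O(\log d)$.

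Let $v=\log^{-3}d$. It suffices to draw each $a_\tau+\sqrt v\,G$ with $d^{o(1)}$ measurements and TV error $d^{-\omega(1)}$. Their linear combination then has white noise of known variance $O(v)$, and Lemma 3.1 produces the independent signs.

**Keeping the noise white.** Passing a noisy vector through a form correlates its coordinates. We repair this as follows. Let $h=\lceil\log^2d\rceil$ and $\mu=1/(4h)$. Let $B$ be symmetric with $\|B\|_{\infty\to\infty}\le1/2$, so that also $\|B\|_{\rm op}\le1/2$. Suppose we can draw $Bw+\sqrt{\mu v}\,G$ for any known $w$ in the cube. Suppose also that we hold $y\sim N(a,vI)$ with $\|a\|_\infty\le1$.

Let $P$ be the degree-$h$ Taylor polynomial of

$$\Big(1-t^2/16-\mu\sum_{j=0}^{h-1}t^{2j}\Big)^{1/2}.$$

This function is analytic and bounded by $2$ on the unit disc, so its coefficients are bounded by $2$.

Draw $Z\sim N(0,vI)$ and evaluate $P(B)Z$ by Horner's rule, using noisy products. Add $y/4$ just before the last product. The result is

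$$By/4+P(B)Z+\sqrt{\mu v}\sum_{j=0}^{h-1}B^jG_j .$$

It is Gaussian with mean $Ba/4$, and its covariance is within $O(v2^{-h})$ of $vI$ in operator norm. Every input to a product has coordinate means at most $1/4$ in absolute value and variances $O(v)$. All inputs thus lie in the cube except with probability $d^{-\omega(1)}$. We have drawn $N(Ba/4,vI)$ to TV error $d^{-\omega(1)}$.

Now consider a form $V$ in a rooted tree, with children $a_1,\dots,a_j$ and the largest subtree last. Let $\mathsf R_t$ be a routine that, given known $w_{t+1},\dots,w_j$ in the cube, draws

$$V(a_1,\dots,a_t,w_{t+1},\dots,w_j,\cdot)+\sqrt v\,G .$$

The routine $\mathsf R_0$ needs $O(1/v)$ measurements. To obtain $\mathsf R_t$, use the construction above with the symmetric matrix $B=4V(a_1,\dots,a_{t-1},\cdot,w_{t+1},\dots,w_j,\cdot)$. This takes one noisy draw of $a_t$ and $64h^2$ runs of $\mathsf R_{t-1}$.

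For some $\Gamma=\log^{O(1)}d$, the cost of a tree therefore satisfies

$$\operatorname{cost}\le\operatorname{cost}(a_j)+\Gamma\Big(1+\sum_{t<j}\operatorname{cost}(a_t)\Big).$$

The subtrees in the sum have at most half the total size $n$. Induction gives $\operatorname{cost}\le n\Gamma^{1+\log_2n}$, which is $d^{o(1)}$ for $n=O(\log d)$. The number of repair steps obeys the same bound, so their errors sum to $d^{-\omega(1)}$. □

### B.2 The Spectral Gap with a Persistent Cache

Let $S$ contain each coordinate independently with probability $\eta$. To each subcube $(S,x_{S^c})$, assign a polynomial $F$ in $x_S$ satisfying Lemma B.1, and let $q_S$ be its kernel. Consider the law $\pi(x)\Pr(S)q_S(Y|x)$.

The *ideal process* redraws $(S,Y)$ given $x$ at rate one. It also resamples each $x_i$ with $i\in S$ from its conditional law at rate one. It is reversible, and its stationary $x$-marginal is $\pi$.

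**Lemma B.2.** *The ideal process has spectral gap $\Omega(\eta\gamma d^{-4\varepsilon})$.*

*Proof.* Write $\mathbb E_x$ for expectation over $(S,Y)$ given $x$. For $i\in S$, let $L_i=q_S(Y|x^i)/q_S(Y|x)$. By Equation 6, $L_i\in[1/M,M]$ for some $M=O(d^{2\varepsilon})$.

For distinct $i,j\in S$, compare $q_S(Y|x^i)q_S(Y|x^j)/q_S(Y|x)$ with $q_S(Y|x^{ij})$. The terms containing $\theta$ and $C(Y)$ cancel. Summing over $Y$ gives

$$\mathbb E_x[L_iL_j|S]=\exp\big(D_iD_jF(x)+O(d^{-A_1})\big).$$

The bounds on the forms $T_j$ give $\sum_{j\ne i}|D_iD_jF(x)|=O(1)$. Since $\mathbb E_x[L_i|S]=1$, the conditional covariance matrix of the $L_i$ has absolute row sums $O(M)$, and hence operator norm $O(M)$.

Put $\zeta_i=\mathbf 1\{i\in S\}/\eta$ and $\xi_i=\zeta_iL_i$. Both have mean one. Conditioning on $S$ shows that each family has covariance norm $O(M/\eta)$. By duality, every function $u(x,S,Y)$ satisfies

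$$\sum_i\operatorname{Cov}_x(\xi_i,u)^2+\sum_i\operatorname{Cov}_x(\zeta_i,u)^2\le O(M/\eta)\operatorname{Var}_x(u). \tag{8}$$

Let $\bar u(x)=\mathbb E_xu$. Because $\mathbb E_x[\xi_iu(x^i,\cdot)]=\mathbb E_{x^i}[\zeta_iu(x^i,\cdot)]$,

$$D_i\bar u(x)=\mathbb E_x[\xi_iD_iu]+\operatorname{Cov}_x(\xi_i,u)-\operatorname{Cov}_{x^i}(\zeta_i,u).$$

The square of the first term is at most $(M/\eta)\mathbb E_x[\mathbf 1\{i\in S\}(D_iu)^2]$. Each flip in $S$ has rate at least $1/(1+Me^\Lambda)$.

Square the identity, sum over $i$, and average over $\pi$. Using Equation 8 and $\pi(x)\le e^\Lambda\pi(x^i)$, we get

$$\gamma\operatorname{Var}_\pi(\bar u)\le\mathbb E_\pi\sum_i(D_i\bar u)^2\le O(M^2/\eta)\,\mathcal E(u),$$

where $\mathcal E$ is the Dirichlet form of the ideal process. Its refresh part is $\mathbb E_\pi\operatorname{Var}_x(u)$, which is the remaining part of $\operatorname{Var}(u)$. The claim follows. □

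Started from $\mu_0$ with a fresh cache, the ideal process is thus within TV distance $0.1$ of stationarity at time $T'=O(d^{4\varepsilon}T/\eta)$.

### B.3 Implementation

Take $A_1=A+4$.

**Bounded degree.** Use $\eta=1$ and $F=f$. By Equation 6, coordinate updates follow the known field $\theta$ up to error $O(d^{-A_1})$. Only refreshes need measurements, so the expected total precision is $O(d^{5\varepsilon}T)$.

**General energies.** Set

$$\delta=d^{-3/5},\qquad\eta=d^{-4/5-\varepsilon},\qquad f_{\rm lo}(x)=f((1-\delta)x),\qquad f_{\rm hi}=f-f_{\rm lo}.$$

Fix a vertex $x$ and put $y=(1-\delta)x$. The product measure with mean $y$ has coordinate variances at least $\delta$. Parseval's identity for this measure gives

$$\sum_{I\ne\varnothing}\delta^{|I|}(\partial_If(y))^2\le\Lambda^2d^2.$$

On the subcube $(S,x_{S^c})$, the order-$l$ Taylor term of $f_{\rm lo}$ at $x$ is bounded by $2^l\sum_{I\subseteq S,|I|=l}|\partial_If(y)|$. By Cauchy–Schwarz, the expectation of this bound over $S$ is at most

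$$\Lambda d\,\big(2\eta\sqrt{d/\delta}\big)^l=\Lambda d\,(2d^{-\varepsilon})^l .$$

Call a subcube *smooth* if $f_{\rm lo}$ is uniformly within $d^{-A_1}$ of a multilinear polynomial of degree at most $r$ on it. For a large constant $r=r(A_1,\varepsilon)$, Markov's inequality shows that the random subcube through any $x$ is smooth except with probability $d^{-A_1}$.

On each smooth subcube choose such a polynomial $F$, depending only on the subcube. On the others choose $F=0$. Lemma B.2 applies to these choices.

On a smooth subcube, $|\partial_iF-\partial_if_{\rm lo}|\le d^{-A_1}$. A unit-precision measurement of $\nabla f$ therefore emulates one of $\nabla F$ with TV error $O(d^{1/2-A_1})$, without knowledge of $F$. So a refresh takes precision $O(d^\varepsilon)$.

By Equation 6, coordinate updates follow the energy $\langle\theta,x_S\rangle+f_{\rm hi}(x)$ up to error $O(d^{-A_1})$. Moreover,

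$$f_{\rm hi}(x)=\delta\Big\langle x,\int\nabla f\,d\nu\Big\rangle,$$

where $\nu$ is uniform on the segment from $(1-\delta)x$ to $x$. A measurement of precision $t$ thus gives $f_{\rm hi}(x)$ with Gaussian noise of variance $\delta^2d/t$. By Lemma 3.1, two measurements of precision $d^{-1/5}\log^2d$ implement an update with error $d^{-\omega(1)}$.

Updates occur at mean rate $\eta d=d^{1/5-\varepsilon}$. The expected total precision is therefore $O(d^\varepsilon T')=O(d^{4/5+6\varepsilon}T)$.

**Total error.** In both cases, the expected number of updates, refreshes and measurements is $O(d^{A+2})$. Each contributes error $O(d^{1/2-A_1})$, so the implemented and ideal processes can be coupled with probability $1-o(1)$.

Abort if the total precision or the number of measurements exceeds $100$ times its expected bound. This adds error at most $0.02$, so the output is within TV distance $1/3$ of $\pi$. Converting precision into queries and replacing $\varepsilon$ by $\varepsilon/6$ proves Theorem 5.1. □
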